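\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\wk}{\rightsquigarrow}

\title{On the computational complexity of approximating read-once resolution in $2$CNF formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleine B\"uning, Wojciechowski and Subramani proved that it is {\bf NP-complete} to decide whether a $2$CNF formula has a resolution refutation that repeats no clause, and likewise one that repeats no matching variable. We determine how far this hardness extends when repetitions are allowed. For every $\varepsilon>0$, it is {\bf NP-hard} to distinguish $n$-variable $2$CNF formulas that can be refuted without repetitions from those in which every refutation has more than $n^{1-\varepsilon}$ repetitions of each kind. This holds even if every variable occurs at most three times and only one clause is not Horn. Conversely, the least number of repetitions of either kind in a tree-like refutation can be approximated with additive error $n/k$ in deterministic time $2^{O(k\log^3k)}n^{O(1)}$. Under the Exponential Time Hypothesis, this exponent is optimal up to the factor $\log^3k$, and the threshold for the additive error attainable in polynomial time is $n/(\log n)^{1\pm o(1)}$. The same bounds hold for the least deficiency of a minimal unsatisfiable sub-formula. Finally, variable-once refutability of planar $2$CNF formulas is decidable in quadratic time.
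\end{abstract}

\section{Introduction}

A resolution refutation certifies that a set of clauses is unsatisfiable. Such certificates can be very long, and one way to keep them short is to forbid reuse. A read-once (ROR) refutation uses each input clause and each derived clause at most once. A variable-once (Var-ROR) refutation resolves on each variable at most once. Both systems are incomplete. Iwama and Miyano \cite{IM95} showed that it is {\bf NP-complete} to recognize the formulas with an ROR refutation, and they graded the remaining formulas by the number of clause copies needed. Szeider \cite{Sze01} proved {\bf NP-completeness} for the variable-once restriction.

For $2$CNF formulas, unrestricted refutations are easy to find \cite{APT79}. Even a smallest tree-like refutation and a smallest unsatisfiable sub-formula can be computed in polynomial time \cite{BM06}. Nevertheless, Kleine B\"uning, Wojciechowski and Subramani \cite{KWS} proved that both read-once problems remain {\bf NP-complete} for $2$CNF. They deduced the same for the existence of a minimal unsatisfiable sub-formula of deficiency $1$, and they showed that two copies of every clause always suffice for a refutation. Kullmann and Clewer \cite{KC26} recently refined the hardness result. Of the four families of minimal unsatisfiable $2$CNF formulas of deficiency $1$, the two without unit clauses are hard to find as sub-formulas, and the other two are easy.

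These hardness results concern exact decisions. They leave open whether a formula with a read-once refutation can be refuted efficiently with only a few repetitions. We answer this question for every number of repetitions, up to a polylogarithmic factor in the exponent of the running time.

Let $n$ be the number of variables. We consider three measures of a refutation: repeated clauses, repeated matching variables, and the deficiency of the clauses used. Our results for $2$CNF formulas are the following.
\begin{enumerate}
\item It is {\bf NP-hard} to distinguish the case that all three measures can be $0$ from the case that all three exceed $n^{1-\varepsilon}$ in every refutation, tree-like or not. Under the Exponential Time Hypothesis (ETH), the gap $n/k$ cannot be decided in time $2^{o(k)}$, for any sufficiently regular $k=k(n)$ between $\omega(\log n)$ and $n$. Three occurrences per variable and one non-Horn clause suffice (Theorem~\ref{hard}).
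\item For each measure, the minimum over tree-like refutations can be approximated with additive error $n/k$ in time $2^{O(k\log^3k)}n^{O(1)}$ (Theorem~\ref{scheme}). In particular, error $O(n(\log\log n)^3/\log n)$ is attainable in polynomial time.
\item For planar formulas, Var-ROR is decidable in time $O(n^2)$. So is ROR, if every variable occurs at most three times (Theorem~\ref{planar}). Thus planarity cannot be added to the restrictions in the first result, unless ${\bf P}={\bf NP}$.
\end{enumerate}

The first result contains the hardness theorems of \cite{KWS}. Like them, it starts from the two disjoint paths problem \cite{FHW80}, and the gap comes from chaining copies of an instance. Most of the work lies in the second result, which shows that this simple amplification is nearly the best possible. The algorithm borrows region growing from Leighton and Rao \cite{LR99}, dynamic programming over few path segments from Johnson, Robertson, Seymour and Thomas \cite{JRST01}, and portals from Arora \cite{Aro98}. Cuts defined by distances also appear in recent work on directed disjoint \emph{shortest} paths \cite{LRS26}; see also \cite{CQW26}. Our paths are subject to no length restriction, and the degree of our polynomial does not depend on the accuracy. Lopes and Sau \cite{LS19} study a related relaxation of directed disjoint paths from the viewpoint of exact parameterized algorithms.

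Section~\ref{prelim} defines the three measures, and Section~\ref{walks} translates refutations into walks. The lower bounds are proved in Section~\ref{lower} and the approximation scheme in Section~\ref{upper}. Section~\ref{plan} treats planar formulas, and Section~\ref{conc} lists what remains open.

\section{Preliminaries}
\label{prelim}

A $2$CNF formula $\Phi$ is a set of clauses, each consisting of one literal or of two literals on different variables. A clause is Horn if it has at most one positive literal. The \emph{deficiency} of a formula is its number of clauses minus its number of variables. A formula is \emph{minimal unsatisfiable} if it is unsatisfiable and none of its proper subsets is. Such a formula has deficiency at least $1$ \cite{AL86}.

The graph $G(\Phi)$ has a vertex for each variable, an edge for each binary clause, and a self-loop for each unit clause. We call $\Phi$ \emph{planar} if $G(\Phi)$ is planar. A connected graph can be grown from any nonempty subgraph so that every new vertex arrives with a new edge. Hence
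\begin{equation}\label{sub}
|E(G')|-|V(G')|\le |E(G)|-|V(G)|
\end{equation}
whenever $G'$ is a nonempty subgraph of a connected graph $G$.

A resolution step with \emph{matching variable} $x$ derives $(C\setminus\{x\})\cup(C'\setminus\{\neg x\})$ from parents $C\ni x$ and $C'\ni\neg x$. A \emph{refutation} $\Pi$ of $\Phi$ is an acyclic digraph of clauses. Its sources are distinct clauses of $\Phi$, every other node is derived from two parents, and its only sink is the empty clause. Different derived nodes may carry the same clause. We write $\Phi_\Pi$ for the set of sources. The refutation is \emph{tree-like} if no derived node is used more than once.

\begin{definition}
Let $\Pi$ be a refutation.
\begin{enumerate}
\item The {\bf clause excess} $c(\Pi)$ is the sum, over all nodes except the sink, of the number of uses of the node minus $1$.
\item The {\bf variable excess} $v(\Pi)$ is the number of steps minus the number of distinct matching variables.
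\item The {\bf deficiency excess} $d(\Pi)$ is the deficiency of $\Phi_\Pi$ minus $1$.
\end{enumerate}
For $\mu\in\{c,v,d\}$, let $\opt_\mu(\Phi)$ be the minimum of $\mu$ over the tree-like refutations of $\Phi$.
\end{definition}

Thus $\Pi$ is an ROR refutation if $c(\Pi)=0$, and a Var-ROR refutation if $v(\Pi)=0$.

\begin{example}
The four binary clauses on $x$ and $y$ can be refuted by resolving twice on $x$ and then once on $y$. This refutation has $c=0$ and $v=d=1$.
\end{example}

\begin{lemma}\label{measures}
For every refutation $\Pi$, each minimal unsatisfiable subset of $\Phi_\Pi$ has deficiency at most $d(\Pi)+1$. Moreover, $d(\Pi)\ge0$ and $v(\Pi)=c(\Pi)+d(\Pi)$.
\end{lemma}

\begin{proof}
The parents of a step share a variable, so $G(\Phi_\Pi)$ is connected by induction. The first claim follows from (\ref{sub}), and it implies $d(\Pi)\ge0$. Let $s$ be the number of steps. Counting uses gives $2s=(|\Phi_\Pi|+s-1)+c(\Pi)$. The matching variables are exactly the variables of $\Phi_\Pi$. Hence $v(\Pi)=s-|\var(\Phi_\Pi)|=c(\Pi)+d(\Pi)$.
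\end{proof}

In particular, a Var-ROR refutation has $c=v=d=0$ and is tree-like. Also, $\opt_d(\Phi)+1$ is the least deficiency of a minimal unsatisfiable sub-formula of $\Phi$, because tree-like resolution is complete.

\begin{definition}
Let $k=k(n)$. In the promise problem {\bf Gap}$(k)$, we are given an unsatisfiable $2$CNF formula with $n$ variables. We must accept if it has a refutation with $c=v=d=0$. We must reject if each of $c$, $v$ and $d$ exceeds $n/k$ in every refutation.
\end{definition}

An approximation of any $\opt_\mu$ from above with additive error $n/k$ solves Gap$(k)$. We use ETH in the form that $3$CNF satisfiability with $N$ clauses has no deterministic $2^{o(N)}$-time algorithm \cite{IPZ01}.

\section{Refutations as Walks}
\label{walks}

In this section, we express the three measures in terms of walks. The correspondence between tree-like refutations and walks is known (see \cite{BM06}). We prove the version that keeps track of multiplicities.

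The \emph{implication digraph} $D$ has the $2n$ literals as vertices. A clause $(a\vee b)$ gives the arcs $\neg a\to b$ and $\neg b\to a$, and a clause $(a)$ gives the arc $\neg a\to a$. Reversing a walk and negating its literals gives its \emph{contrapositive}, which uses the same clauses. A \emph{path} repeats no literal. The entries of a walk are called \emph{positions}.

\begin{definition}
A {\bf dumbbell} is a triple $W$ of walks $\neg y\wk y$, $y\wk z$ and $z\wk\neg z$ in $D$, where the second may have length $0$. Let $u(C)$ count the arcs of $W$ that come from the clause $C$, and let $u(x)$ count the positions of $W$ with variable $x$. With $t^+=\max(t,0)$, put
\begin{gather*}
c(W)=\sum_C(u(C)-1)^+,\qquad v(W)=\sum_x(u(x)-1)^+-4,\\
d(W)=|\{C:u(C)>0\}|-|\{x:u(x)>0\}|-1.
\end{gather*}
\end{definition}

Concatenate the three walks and discard the first and last positions. We call the remaining positions \emph{inner}. This removes two occurrences of $\var(y)$ and two of $\var(z)$, and both variables still occur. Hence $v(W)$ is the number of inner positions minus the number of their distinct variables.

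\begin{lemma}\label{dumbbell}
\begin{enumerate}
\item Every tree-like refutation yields a dumbbell with the same values of $c$, $v$ and $d$.
\item From a dumbbell, we can compute in polynomial time a tree-like refutation in which none of the three values is larger.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, we assign a walk to each node. Its arcs will correspond to the input clauses in the derivation of the node, and its positions other than the ends to the matching variables, both with multiplicity. A binary clause $(a\vee b)$ receives a walk $\neg a\wk b$, and we may exchange $a$ and $b$ by contraposition. A unit clause $(b)$ receives a walk of the form $\neg y\wk y\wk b$.

Input clauses receive single arcs. If at least one parent of a step is binary, we concatenate the two walks at the matching variable. This includes the step from $(b\vee x)$ and $(\neg x\vee b)$ to $(b)$, where $y=b$. In the last step, we concatenate the walk of $(x)$ with the contrapositive of the walk of $(\neg x)$. The result has the form $\neg y\wk y\wk z\wk\neg z$.

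For the second part, suppose that we have derived subclauses of $A\cup\{a\}$ and $B\cup\{\neg a\}$. We obtain a subclause of $A\cup B$ by resolving them or, if one lacks the displayed literal, by keeping that one alone. Applying this rule along the first two walks gives a subclause of $(z)$. Along the third walk it gives a subclause of $(\neg z)$. One more application gives the empty clause. Each arc supplies at most one use of an input clause, and each inner position at most one step. So $c$ and $v$ do not increase. By (\ref{sub}), neither does $d$.
\end{proof}

Deleting a closed subwalk increases none of the measures, again by (\ref{sub}). Thus $\opt_\mu(\Phi)$ is attained by a dumbbell that consists of three paths. In particular, $\opt_\mu(\Phi)\le6n$.

\section{The Complexity of Approximate ROR for 2CNF}
\label{lower}

In this section, we prove the lower bounds. Call an integer function $k$ \emph{admissible} if $k(n)$ is computable in time $n^{O(1)}$, $1\le k(n)\le n$, $k(n+1)=O(k(n))$, and $k(n)/\log n\to\infty$.

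We first show that variables with three occurrences force clause repetitions, even when derived clauses may be reused.

\begin{lemma}\label{balance}
Suppose that $\Phi$ has no unit clause and that each variable occurs at most three times. Let $\Pi$ be a refutation such that at least $2g+2$ variables occur three times in $\Phi_\Pi$. Then $c(\Pi)$, $v(\Pi)$ and $d(\Pi)$ are all at least $g$.
\end{lemma}

\begin{proof}
Every variable of $\Phi_\Pi$ occurs in it with both signs. Counting occurrences gives $2|\Phi_\Pi|\ge2|\var(\Phi_\Pi)|+2g+2$, so $v(\Pi)\ge d(\Pi)\ge g$.

Now execute $\Pi$ on a multiset of clauses, starting from $\Phi_\Pi$. Each step replaces its parents by their resolvent, and we duplicate a clause $c(\Pi)$ times in total. Only the empty clause remains at the end. The \emph{balance} of a variable is its number of positive occurrences minus its number of negative occurrences. The sum of the absolute balances starts at $2g+2$ or more, and ends at $0$.

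A duplication changes this sum by at most $2$. A step changes no balance unless both parents contribute the same literal to the resolvent. Such a step changes one balance by $1$, and turns two binary clauses into a unit clause. The number of unit clauses never decreases before the last step, and equals $2$ just before it. So there are at most two such steps, and $2g+2\le2c(\Pi)+2$.
\end{proof}

\begin{theorem}\label{hard}
The following statements hold even for $2$CNF formulas in which each variable occurs at most three times and exactly one clause is not Horn.
\begin{enumerate}
\item For every rational $\gamma\in(0,1]$, {\rm Gap}$(\lceil n^\gamma\rceil)$ is {\bf NP-hard}.
\item Under ETH, {\rm Gap}$(k)$ has no $2^{o(k(n))}$-time algorithm for any admissible $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fortune, Hopcroft and Wyllie \cite{FHW80} transform a $3$CNF formula with $N$ clauses, in polynomial time, into a digraph $G$ with terminals $s_1,t_1,s_2,t_2$. The formula is satisfiable if and only if $G$ has vertex-disjoint paths $s_1\wk t_1$ and $s_2\wk t_2$. Their construction uses one switch of constant size for each literal occurrence, and has $O(N)$ vertices and arcs. We may assume that $t_i$ is reachable from $s_i$ for $i=1,2$. Otherwise, we substitute a fixed negative instance with this property.

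Attach new terminals by single arcs, so that $s_1,s_2$ are sources and $t_1,t_2$ are sinks, all of degree $1$. Replace every other vertex by a directed path that has one vertex for each entering arc, then a central vertex, and then one vertex for each leaving arc. The answer is unchanged. Now $G$ has $M=O(N)$ vertices, each of total degree at most $3$.

Let $n$ be the least integer with $k(n)\ge2M$, and put $g=\lfloor n/M\rfloor$. Then $k(n)=O(M)$ and $g>n/(2M)\ge n/k(n)$. We construct $\Phi$ as follows.
\begin{enumerate}
\item Take disjoint copies $G^1,\dots,G^g$ of $G$. For $i<g$, add the arcs $t_1^i\to s_1^{i+1}$ and $t_2^{i+1}\to s_2^i$.
\item Write $a=s_1^1$, $y=t_1^g$, $z=s_2^g$ and $e=t_2^1$. Add a path from $y$ to $z$ with $n-gM$ new internal vertices.
\item Regard the $n$ vertices as variables. Create the clause $(\neg p\vee q)$ for each arc $p\to q$, and add the clauses $(a\vee y)$ and $(\neg z\vee\neg e)$.
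\end{enumerate}
Each variable occurs at most three times, and only $(a\vee y)$ is not Horn. Any paths $s_1\wk t_1$ and $s_2\wk t_2$, repeated in all copies, give a dumbbell
\[
\neg y\to a\wk y\wk z\wk e\to\neg z.
\]
So $\Phi$ is unsatisfiable. If the two paths are disjoint, this dumbbell has $v=0$. By Lemmas~\ref{dumbbell} and~\ref{measures}, $\Phi$ then has a refutation with $c=v=d=0$.

Now assume that $G$ has no such disjoint paths, and let $\Pi$ be any refutation of $\Phi$. Both added clauses belong to $\Phi_\Pi$, since otherwise a constant assignment would satisfy it. Consider only the arcs whose clauses belong to $\Phi_\Pi$. If $z$ were not reachable from $a$, we could satisfy $\Phi_\Pi$ by making exactly the variables reachable from $a$ true. In the same way, $e$ is reachable from $y$. The added path is the only way to enter $z$ and the only way to leave $y$. Thus $\Phi_\Pi$ contains that path, together with paths $P_1:a\wk y$ and $P_2:z\wk e$ that use none of its arcs.

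Only one arc leads from the first $i$ copies to the others, and only one leads back. Hence $P_j$ traverses each $G^i$ in a single path from $s_j^i$ to $t_j^i$. The two paths in $G^i$ meet, and not at a terminal. Their first common vertex along $P_1$ has two entering arcs in $P_1\cup P_2$, and their last has two leaving arcs. These vertices are distinct because degrees are at most $3$. Together with $y$ and $z$, we have found $2g+2$ variables that occur three times in $\Phi_\Pi$. By Lemma~\ref{balance}, all three measures exceed $n/k(n)$.

For $k(n)=\lceil n^\gamma\rceil$, we have $n=M^{O(1)}$, which proves the first statement. For admissible $k$, we have $n=2^{o(M)}$. The reduction followed by a $2^{o(k(n))}$-time algorithm would then decide satisfiability in time $2^{o(N)}$.
\end{proof}

Neither restriction can be tightened. A minimal unsatisfiable Horn formula has deficiency $1$ \cite{DDK98}. So does a minimal unsatisfiable $2$CNF formula with two occurrences per variable, since its graph must be a path with a self-loop at each end. A formula with a minimal unsatisfiable sub-formula of deficiency $1$ has a Var-ROR refutation \cite{KWS}.

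\section{An Approximation Scheme for 2CNF formulas}
\label{upper}

In this section, we show that Theorem~\ref{hard} is nearly optimal.

\begin{theorem}\label{scheme}
Let $\mu\in\{c,v,d\}$. Given an unsatisfiable $2$CNF formula $\Phi$ with $n$ variables and an integer $k\ge2$, a tree-like refutation $\Pi$ with
\[
\mu(\Pi)\le\opt_\mu(\Phi)+n/k
\]
can be computed deterministically in time $2^{O(k\log^3k)}n^{O(1)}$.
\end{theorem}

It suffices to obtain error $114n/k$ and then rescale $k$. Since $\mu$ is an integer, we may assume that $k=O(n)$. We also assume that $n\ge2$.

We decompose $D$ into a tree of sets. We then modify an optimal dumbbell, at small cost, so that it enters each set only a few times, and only at a few designated variables. Dynamic programming finds a solution that is at least as good as the modified one.

\subsection{Routes}

Throughout, $\dist$ denotes distance in the whole digraph $D$.

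\begin{definition}
A {\bf route} is a sequence of literals in which consecutive literals $a,b$ are linked by an arc of $D$ or by a {\bf jump}. A jump requires $\dist(a,b)<\infty$, and its {\bf price} is $\dist(a,b)$. A {\bf run} of a route in a set $Y$ is a maximal interval of positions that lie in $Y$.
\end{definition}

We extend $\mu$ to triples of routes by letting jumps use no clause. The \emph{cost} of a triple is $\mu$ plus the total price of its jumps. We need two observations.
\begin{itemize}
\item[(R1)] If we replace subwalks of a dumbbell by jumps, the resulting value of $\mu$ is at most that of the dumbbell. This is clear for $c$ and $v$, and follows from (\ref{sub}) for $d$.
\item[(R2)] Given routes $\neg y\wk y$, $y\wk z$ and $z\wk\neg z$, replace each jump by a shortest path. The resulting dumbbell has $\mu$ at most the cost of the routes. Indeed, a jump of price $t$ adds at most $t$ arcs and at most $t$ positions, and no variable disappears.
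\end{itemize}

\subsection{The decomposition}

Put $h=\lceil\log_2(2k)\rceil$ and $K=8kh$. For a set $Y$ of literals, let $\diam(Y)=\max_{a,b\in Y}\dist(a,b)$. We call $Y$ \emph{small} if $|Y|\le K$, \emph{shallow} if $\diam(Y)\le|Y|/k$, and \emph{strong} if $D[Y]$ is strongly connected. A strong set has $\diam(Y)<|Y|$.

\begin{lemma}\label{split}
Let $Y$ be neither small nor shallow. In polynomial time, we can find a partition $(A_1,A_2,A_3)$ of $Y$, possibly with empty parts, and a set $Q\subseteq Y$ that contains an end of every arc from $A_i$ to $A_j$ with $i>j$, such that the following hold.
\begin{enumerate}
\item If $Y$ is not strong, then $Q=\emptyset$, $A_2$ is a strong component of $D[Y]$, and $|A_1|,|A_3|\le|Y|/2$.
\item If $Y$ is strong, then $A_3=\emptyset$, and $\theta=\min(|A_1|,|A_2|)/|Y|$ satisfies $\theta\ge1/(4k)$ and $|Q|\le K\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
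Let $N=|Y|$. In the first case, list the strong components in topological order. Let $A_2$ be the component at which the running total of the sizes first exceeds $N/2$. The earlier components form $A_1$, and the later ones form $A_3$.

In the second case, choose $a,b\in Y$ with $\dist(a,b)>N/k$, and let $t=\lfloor N/(4k)\rfloor$. Since $N>K$, we have $t\ge h$ and $t\ge N/(8k)$. The sets $\{w\in Y:\dist(a,w)\le2t\}$ and $\{w\in Y:\dist(w,b)\le2t\}$ are disjoint, so one has at most $N/2$ elements.

Suppose that it is the first, and put $B_r=\{w\in Y:\dist(a,w)\le r\}$. Along a path from $a$ to $b$ in $D[Y]$, the value $\dist(a,\cdot)$ rises by at most $1$ per arc. It therefore takes all the values $0,\dots,t$, and $|B_t|\ge t+1>N/(4k)$. Thus $|B_{2t}|/|B_t|\le2k$. For some $r$ with $t\le r<2t$, it follows that
\[
|B_{r+1}|/|B_r|\le2^{h/t}\le1+h/t\le1+K/N.
\]
Take $A_1=Y\setminus B_r$, $A_2=B_r$ and $Q=B_{r+1}\setminus B_r$. Then $\theta=|B_r|/N$, and both bounds hold. If instead the second set has at most $N/2$ elements, use distances to $b$ and exchange $A_1$ and $A_2$.
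\end{proof}

Write $\neg Y=\{\neg a:a\in Y\}$. Call $Y$ \emph{symmetric} if $\neg Y=Y$, and \emph{clash-free} if $Y\cap\neg Y=\emptyset$. Negation reverses all arcs, so it preserves diameter and strong connectivity.

We build a tree whose nodes are symmetric or clash-free sets, and which is closed under negation. The root is the set of all literals. Small sets and shallow sets are leaves. Every other node $Y$ is split by Lemma~\ref{split} into an ordered list of children.
\begin{itemize}
\item If $Y$ is symmetric, its children are the nonempty sets $A_i\cap\neg A_j$, ordered by increasing $i$ and then by decreasing $j$. Such a child is symmetric if $i=j$, and clash-free otherwise. Put $Q(Y)=Q\cup\neg Q$.
\item If $Y$ is clash-free, we apply the lemma to only one of $Y$ and $\neg Y$, say $Y$. Its children are the nonempty sets $A_i$ in order, and $Q(Y)=Q$. The node $\neg Y$ receives the negated children in reverse order, and $Q(\neg Y)=\neg Q$.
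\end{itemize}
Let $\theta(Y)=\theta(\neg Y)$ be the number $\theta\le1/2$ of the lemma if $Y$ is strong, and $0$ otherwise. An arc is \emph{backward at $Y$} if it leads from a child of $Y$ to an earlier child. The tree has the following properties.
\begin{itemize}
\item[(T1)] Every arc that is backward at $Y$ has an end in $Q(Y)$. For symmetric $Y$, note that along an arc within $Y$ that avoids $Q\cup\neg Q$, the index $i$ cannot decrease and, by contraposition, $j$ cannot increase. Hence a path has at most $2|Q(Y)|\le4K\theta(Y)$ arcs that are backward at $Y$.
\item[(T2)] Every child of $Y$ has at most $(1-\theta(Y))|Y|$ elements.
\item[(T3)] The number $H$ of levels is $O(k\log n)$. Indeed, a child of a node that is not strong is either strong or at most half as large. (In the symmetric case, $A_2\cap\neg A_2$ is $A_2$ or empty.) So sizes shrink by a factor of at most $1-1/(4k)$ every two levels.
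\end{itemize}
The sizes of all nodes sum to at most $2nH$.

\subsection{Reducing the number of runs}

Put $\eta=1/(kKH)$ and
\[
S=\lceil1+4K(1+\ln(1/\eta))\rceil=O(k\log k\cdot\log(k\log n)).
\]

\begin{lemma}\label{runs}
By replacing subpaths with jumps of total price at most $6n/k$, any path $P$ in $D$ can be turned into a route with at most $S$ runs in every node and at most two positions in every shallow leaf.
\end{lemma}

\begin{proof}
To \emph{collapse} the current route at a node $Z$ means to replace everything between its first and last positions in $Z$ by one jump. If there are fewer than two such positions, we do nothing. The price is at most $\diam(Z)$. From then on, the route has at most two positions in $Z$.

First collapse at every shallow leaf. The leaves are disjoint, so the total price is at most $2n/k$.

Next, give each arc of $P$ that is backward at a node $X$ a credit of $\eta|X|$. By (T1), the total credit is at most $2K\eta\cdot2nH=4n/k$. Suppose that, for some strong node $Z$, a surviving arc with credit at least $|Z|$ lies between the first and last positions in $Z$. Then collapse at $Z$. This destroys the arc, whose credit pays for the jump. Repeat as long as possible. Altogether, the jumps have price at most $6n/k$.

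Fix a node $Y$. If we ever collapsed at $Y$ or at one of its ancestors, then $Y$ has at most two runs. Assume that we did not. Then no jump links two different children of an ancestor of $Y$.

Consider the part of the route from the end of one run in $Y$ to the start of the next. Let $X$ be the lowest ancestor of $Y$ that contains this part. The part leaves a child of $X$ and returns to it while staying in $X$. So it contains an arc that is backward at $X$, and $X$ is strong by (T1). Let $Z$ be the lowest strong proper ancestor of $Y$. The arc lies between two positions in $Z$. Since the process has stopped, $\eta|X|<|Z|$.

Let $X_0=Z,X_1,\dots,X_r$ be $Z$ and its successive ancestors of size less than $|Z|/\eta$. We have assigned distinct arcs, each backward at some $X_i$, to the gaps between the runs in $Y$. By (T2),
\[
\eta<\frac{|Z|}{|X_r|}\le\prod_{i=1}^r(1-\theta(X_i))\le\exp\Big(-\sum_{i=1}^r\theta(X_i)\Big).
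\]
Thus $\sum_{i=0}^r\theta(X_i)\le1+\ln(1/\eta)$. By (T1), there are at most $S-1$ gaps.
\end{proof}

Fix an optimal dumbbell that consists of three paths, with end literals $y$ and $z$. Apply Lemma~\ref{runs} to each path, and call the resulting triple $W'$. Its total price is at most $18n/k$, and none of its routes repeats a literal.

Now identify each node $Y$ with $\neg Y$, and label it by the \emph{block} $\var(Y)$. This gives a tree of blocks in which every internal block is partitioned into at most six children. A position lies in a block if its variable does. The literals over $\var(Y)$ form the set $Y\cup\neg Y$. Hence $W'$ has at most $6S$ runs in each block, at most $12$ positions in the block of a shallow leaf, and at most $6K$ positions in the block of a small leaf.

\subsection{Portals}

Trying all possible ends of the runs would take time $n^{O(S)}$. We avoid this by moving the ends to a small pairwise independent sample \cite{CG89}.

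Let $R=\lceil kSH(1+\ln n)\rceil$, and choose a prime $p$ with $\max(n,R)<p\le2\max(n,R)$. Given a seed $(\alpha,\beta)\in\mathbb Z_p^2$, a block $X=\{x_0,\dots,x_{|X|-1}\}$ \emph{samples} the variables with indices
\[
((\alpha i+\beta)\bmod p)\bmod|X|,\qquad i=1,\dots,R.
\]
A variable of $X$ is a \emph{portal} of $X$ if it is sampled by $X$ or by an ancestor of $X$, or if it is $\var(y)$ or $\var(z)$. We use the same word for positions with such a variable. A block has at most $HR+2$ portal variables. A portal of $X$ is a portal of every descendant that contains it.

\begin{lemma}\label{portals}
For some seed, we can delete positions of $W'$ and bridge them by jumps so that the following hold. The ends of the three routes survive, and the total price is at most $114n/k$. For every block $X$ and every run of $W'$ in $X$, the first and last surviving positions of the run, if there are any, are portals of $X$.
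\end{lemma}

\begin{proof}
In each of its runs, a block marks the positions before its first portal and after its last portal. If the run has no portal of the block, all its positions are marked. A block never marks one of its own portals, so the ends of the routes are unmarked. Replace each maximal interval of marked positions, together with the links incident to it, by a jump. By the triangle inequality, the total price grows by at most twice the number of marked positions.

Choose the seed uniformly at random. The $R$ samples of $X$ are pairwise independent, and each equals any given variable of $X$ with probability at least $1/(2|X|)$. By Chebyshev's inequality, they all miss a given set of $j$ variables with probability at most $2|X|/(Rj)$. Apply this to the first $j$ distinct variables of a run, for each $j$. A variable occurs at most twice in a run. So the expected number of positions marked by $X$ at one end of the run is at most
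\[
2\sum_{j=1}^{|X|}\frac{2|X|}{Rj}\le\frac{4|X|(1+\ln n)}{R}.
\]
Each block has at most $12S$ ends of runs, and the block sizes sum to at most $nH$. Hence some seed marks at most $48n/k$ positions. For this seed, the total price is at most $(18+96)n/k$.

It remains to check that the markings of different blocks are compatible. Let $q$ be the first surviving position of a run $I$ in $X$. Let $X'$ range over $X$ and its ancestors, and consider the run in $X'$ that contains $I$. Since $q$ is unmarked, this run has a first portal $f(X')\le q$ of $X'$, and its last portal is not before $q$. Let $f$ be the latest of the positions $f(X')$. Then $f(X)\le f\le q$, so $f\in I$ and no $X'$ marks $f$. Moreover, $f$ is a portal of $X$ and of each descendant containing it, so no descendant marks it. Thus $f$ survives, and $q=f$. The argument for the last surviving position is symmetric.
\end{proof}

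Call the resulting triple $W''$. By (R1), its cost is at most $\opt_\mu(\Phi)+114n/k$.

\subsection{The dynamic program}

\begin{proof}[Proof of Theorem~\ref{scheme}]
We build the tree and then try all literals $y,z$ and all seeds. There are polynomially many choices.

A \emph{system} for a block $X$ is a list, possibly empty, of at most $6S$ routes whose positions lie in $X$ and whose ends are portals of $X$. Its \emph{type} is the list of the pairs of end literals. Apart from an additive constant, $\mu$ is a sum with one term for each clause and each variable. Each term depends only on the corresponding count $u$, and vanishes when $u=0$. The cost of a system is the sum of these terms plus the price of its jumps.

Working upward from the leaves, we store for each block and type the cheapest system found among the following candidates.
\begin{enumerate}
\item At a small leaf, take all systems with at most $6K$ positions. At any other leaf, take all systems with at most $12$ positions.
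\item At an internal block, choose one stored system for each child. Arrange all their routes into at most $6S$ sequences. Link consecutive routes in a sequence by a jump, or by an arc whose ends lie in different children. Keep the result if it is a system.
\end{enumerate}
In the second case, different children use disjoint sets of variables and of clauses, and no child uses the clause of a linking arc. The cost is therefore the sum of the costs of the chosen systems, plus an amount determined by their types, the arrangement and the links.

Consider the choice of $y$, $z$ and the seed that produced $W''$. For a block $X$, let $W_X$ list the nonempty surviving parts of the runs of $W'$ in $X$, viewed as subroutes of $W''$. By Lemma~\ref{portals}, $W_X$ is a system. We claim that the table contains a system of the same type and no greater cost.

At a leaf, $W_X$ is itself a candidate. At an internal block, each run is a sequence of runs in children, and consecutive ones belong to different children. After the deletions, their nonempty parts are linked by jumps or by original arcs between different children. So $W_X$ arises from the systems $W_{X'}$ of its children by the operation in the second case. Substituting the stored systems of the same types does not increase the cost. This proves the claim by induction.

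At the root, take the cheapest system of type $((\neg y,y),(y,z),(z,\neg z))$ over all choices. As a triple of routes, it costs no more than $W''$. By (R2) and Lemma~\ref{dumbbell}, it yields a tree-like refutation with $\mu\le\opt_\mu(\Phi)+114n/k$.

It remains to bound the running time. There are polynomially many blocks, and each stored system has $O(Kn)$ positions. A leaf has $K^{O(K)}$ or $n^{O(1)}$ candidates. A block has at most $(6S+1)(2HR+4)^{12S}$ types, and the routes of its children can be arranged and linked in $S^{O(S)}$ ways. Since $K\le S$ and $S,H,R\le(k\log n)^{O(1)}$, the total time is
\[
2^{O(S\log(k\log n))}n^{O(1)}=2^{O(k\log k\cdot\log^2(k\log n))}n^{O(1)}.
\]
If $\log n\le k^2$, the exponent is $O(k\log^3k)$. Otherwise $k<\sqrt{\log n}$, and the exponent is $O(\log n)$.
\end{proof}

For $\mu=d$, we can shrink $\Phi_\Pi$ to a minimal unsatisfiable sub-formula in polynomial time. By Lemma~\ref{measures}, its deficiency is within $n/k$ of the least possible. Theorems~\ref{hard} and~\ref{scheme} now give the following.

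\begin{corollary}
For unsatisfiable $2$CNF formulas, consider $\opt_c$, $\opt_v$, or the least deficiency of a minimal unsatisfiable sub-formula.
\begin{enumerate}
\item Additive error $O(n(\log\log n)^3/\log n)$ is attainable in polynomial time. Under ETH, additive error $n/k(n)$ is not attainable in polynomial time for any admissible $k$.
\item For rational $\gamma\in(0,1]$, additive error $n/\lceil n^\gamma\rceil$ is attainable in time $2^{O(n^\gamma\log^3n)}$. Under ETH, it is not attainable in time $2^{o(n^\gamma)}$.
\end{enumerate}
\end{corollary}

\section{The Complexity of Var-ROR for Planar 2CNF}
\label{plan}

In this section, we give an exact algorithm for planar formulas. Call a dumbbell \emph{simple} if its inner positions have distinct variables. By Lemmas~\ref{measures} and~\ref{dumbbell}, $\Phi$ has a Var-ROR refutation if and only if it has a simple dumbbell. A \emph{loop} is a path $\neg y=p_0,p_1,\dots,p_r=y$ in which $p_1,\dots,p_r$ have distinct variables.

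Once one loop is known, the rest is easy to find. For $r=1$, this is the treatment of a prescribed unit clause in \cite{KC26}.

\begin{lemma}\label{extend}
A loop $p_0,\dots,p_r$ is the first walk of a simple dumbbell if and only if $D$ has a path from $p_r$ to $p_0$ that avoids the variables of $p_1,\dots,p_{r-1}$.
\end{lemma}

\begin{proof}
Given the dumbbell, follow its second walk, its third walk, and the contrapositive of its second walk. This contains the required path. Conversely, cut the path at the first literal whose variable has already appeared. This literal is $\neg z$ for an earlier literal $z$, which gives the other two walks.
\end{proof}

We find the loop by a depth-first search that always turns to the same side, a standard device for paths in planar graphs.

\begin{theorem}\label{planar}
For a planar $2$CNF formula with $n$ variables, the existence of a Var-ROR refutation can be decided in time $O(n^2)$. The same holds for ROR refutations if each variable occurs at most three times.
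\end{theorem}

\begin{proof}
A planar formula has $O(n)$ clauses. In a simple dumbbell, the arc of a unit clause can occur only as the whole first or third walk, and contraposition exchanges these two walks. So we first test all unit clauses by Lemma~\ref{extend}. If no test succeeds, we delete the unit clauses and embed $G(\Phi)$ in the sphere.

The first walk $p_0,\dots,p_r=y$ of a simple dumbbell now traces a cycle. The drawing of the other two walks meets this cycle only at $\var(y)$, and stays connected when that point is removed. So it lies on one side of the cycle. Let $\Delta$ be the open region on the other side. Choose the dumbbell so that $\Delta$ contains as few faces as possible.

\smallskip\noindent\emph{Claim.} Let $E$ be a walk from $p_i$, where $1\le i<r$, to a literal $e$ whose variable is on the cycle. Suppose that $E$ is drawn inside $\Delta$ except for its ends, and that its internal literals are distinct. Then $e\in\{p_0,\dots,p_i\}$.

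\smallskip
Suppose not. We construct another simple dumbbell, using the first case that applies.
\begin{enumerate}
\item Two internal literals of $E$ have the same variable. Follow $p_0,\dots,p_i$ and then $E$, up to the first repeated variable.
\item $e=\neg p_j$ with $1\le j\le i$. Follow $p_0,\dots,p_i$ and then $E$.
\item $e=\neg p_j$ with $i<j<r$. Follow $p_0,\dots,p_i$, then $E$, and then $\neg p_{j-1},\dots,\neg p_i$.
\item $e=p_j$ with $j>i$. Replace $p_i,\dots,p_j$ by $E$.
\end{enumerate}
The last case gives a simple dumbbell directly. Each other case gives a walk $\neg y\wk w\wk\neg w$ in which only the last literal repeats a variable. Its contrapositive $w\wk\neg w\wk y$, followed by the old second and third walks, is a simple dumbbell.

In all cases, the new cycle lies in the closure of $\Delta$ and has an edge inside $\Delta$. One of its sides is therefore contained in $\Delta$ and has fewer faces. The old third walk lies on the other side. This contradicts our choice and proves the claim.

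\smallskip
The algorithm tries every arc $p_0\to p_1$ and both senses of rotation. It puts $p_0$ on the stack, marks it as visited, and continues a depth-first search of $D$ from $p_1$. At each new literal, it scans the outgoing arcs in the rotation order of their edges, starting from the edge by which it arrived. It stops when it reaches $\neg p_0$. If the stack then forms a loop, it applies Lemma~\ref{extend}. This takes $O(n^2)$ time in total, and any positive answer is correct.

Consider the first arc of the dumbbell chosen above. For one sense of rotation, all arcs scanned at $p_i$ before $p_i\to p_{i+1}$ are drawn inside $\Delta$, for every $1\le i<r$. Suppose that the stack is $p_0,\dots,p_i$, and that all other visited literals have their variables in $\Delta$. By the claim, the searches along these arcs meet the cycle only in literals that are already on the stack. So they visit new literals only inside $\Delta$, and return to $p_i$. The search then proceeds to $p_{i+1}$. By induction, it finds the loop $p_0,\dots,p_r$, and the test succeeds.

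Finally, suppose that each variable occurs at most three times. We show that an ROR refutation yields a simple dumbbell; the converse follows from Lemma~\ref{measures}. Take a dumbbell with $c=0$. If it uses no unit clause, each inner position accounts for two occurrences of its variable, and different positions account for different occurrences. So the dumbbell is simple. If it uses a unit clause $(a)$, the arc $\neg a\to a$ lies on the closed walk $\neg y\wk y\wk z\wk\neg z\wk\neg y$. Then $\neg a$ is reachable from $a$, and Lemma~\ref{extend} applies.
\end{proof}

\section{Conclusion}
\label{conc}

The hardness of read-once resolution in $2$CNF survives $n^{1-\varepsilon}$ repetitions, even with three occurrences per variable and one non-Horn clause. It does not survive $\varepsilon n$ repetitions. Under ETH, the transition to polynomial time occurs at $n/\log n$, up to a factor of $(\log\log n)^{O(1)}$.

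We leave three questions open. The first is whether the factor $\log^3k$ in Theorem~\ref{scheme} can be removed. The second is whether the minimum clause excess or variable excess over all refutations, rather than tree-like ones, admits a similar scheme. The third is the complexity of ROR for planar $2$CNF formulas with four or more occurrences per variable.

\end{document}
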